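# Multidimensional one-bit noise shaping at the entropy bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-bit neural networks of Güntürk and Li rely on $\Sigma\Delta$ quantization in a single direction, because no stable one-bit scheme of mixed order was available. We show that such schemes exist for every order, dimension and amplitude $\mu<1$, and we determine their optimal accuracy. For $d\ge2$, the smallest possible state in $y-q=(\Delta_1\cdots\Delta_d)^ru$ is
$$\Big((1+o(1))\frac{r\ln^{d-1}r}{\pi^d(d-1)!\,\mathsf H(\mu)}\Big)^r,$$
where $\mathsf H(\mu)$ is the entropy of a random sign with mean $\mu$. We also prove that functions bandlimited to a hyperbolic cross can be recovered by convolution from one-bit samples on a uniform grid, with error $e^{-(\mathsf H(\mu)+o(1))\lambda}$ at oversampling ratio $\lambda$. Thus the Krahmer–Ward entropy exponent is attained in this setting. The construction nests many weak feedback loops, which spend the entropy of each bit gradually.

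## 1 Introduction

### 1.1 Motivation

How much accuracy is lost when every coefficient of a linear expansion must be $\pm1$? We study two forms of this question.

The first comes from approximation by quantized networks. Güntürk and Li [5] quantize multivariate Bernstein coefficients along one coordinate, so their error bound degenerates on two whole faces of the cube. In [5, Section 5.3] they identify the missing ingredient as a stable one-bit $\Sigma\Delta$ quantizer of mixed order.

The second is the basic rate problem of the subject. At oversampling ratio $\lambda$, one-bit quantization of bandlimited functions can be exponentially accurate [4]. On the line, Krahmer and Ward [12] proved that for amplitude $\mu$ the decay cannot be faster than $e^{-\mathsf H(\mu)\lambda}$ in the exponent, where
$$\mathsf H(\mu):=-\frac{1+\mu}2\ln\frac{1+\mu}2-\frac{1-\mu}2\ln\frac{1-\mu}2 .$$
For small $\mu$ this bound is close to $2^{-\lambda}$, while the best published construction [2] gives about $2^{-0.102\lambda}$. We know of no earlier class of bandlimited functions for which one-bit samples on a uniform grid, decoded by convolution, reach the entropy exponent.

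### 1.2 Multidimensional one-bit quantizers

Write $(\Delta_\ell u)_k=u_k-u_{k-\mathbf e_\ell}$ and $\Delta^{\mathbf r}=\Delta_1^{r_1}\cdots\Delta_d^{r_d}$.

**Definition 1.1.** The stability constant $C_d(r,\mu)$ is the infimum of all $C$ such that every real array $y$ on $\mathbb Z^d$ with $\|y\|_\infty\le\mu$ can be written as
$$y-q=(\Delta_1\cdots\Delta_d)^ru,\qquad q_k\in\{\pm1\},\quad \|u\|_\infty\le C .$$

The symbol of $\Delta_1\cdots\Delta_d$ is small on a hyperbolic cross, the standard frequency set for mixed smoothness. For an integer $B\ge2$, let
$$\Gamma_B:=\Big\{\omega\in\mathbb R^d:\prod_{\ell}(1+|\omega_\ell|)\le B\Big\},\qquad \lambda:=\frac{(2\pi B)^d}{\operatorname{vol}\Gamma_B}.$$
The number $\lambda$ is the density of the grid $B^{-1}\mathbb Z^d$ divided by the Nyquist density of $\Gamma_B$. A real Schwartz function $\varphi$ is a *reconstruction kernel* if $f=B^{-d}\sum_kf(k/B)\varphi(\cdot-k/B)$ for all bounded $f$ with spectrum in $\Gamma_B$.

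**Definition 1.2.** The optimal one-bit error is
$$\mathcal E_d(B,\mu):=\inf_\varphi\ \sup_f\ \inf_{q\in\{\pm1\}^{\mathbb Z^d}}\Big\|f-B^{-d}\sum_kq_k\,\varphi(\cdot-k/B)\Big\|_{L^\infty(\mathbb R^d)},$$
where $\varphi$ is a reconstruction kernel and $f$ is real, with spectrum in $\Gamma_B$ and $\|f\|_\infty\le\mu$.

### 1.3 The challenge: using all of the entropy

The classical way to solve $y-q=(1-h)*e$ with bounded $e$ is greedy rounding, which is stable when $\|h\|_1\le2-\mu$; see [4]. This criterion fails already for $\Delta_1\Delta_2$. In that case $1-h$ has zero row and column sums, which forces $\|h\|_1\ge3$.

Reaching $\mathsf H(\mu)$ asks for much more than stability, since almost none of the information in the bits may be wasted. We need three things.

- $(P_1)$ *Selection.* An adaptive random scheme whose local failures are rare must have a run with no failure anywhere.
- $(P_2)$ *Quantization.* Some family of filters must be stabilizable at every rate below $\mathsf H(\mu)$.
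- $(P_3)$ *Approximation.* A small perturbation of such a filter must be exponentially small on the hyperbolic cross.

### 1.4 Main contributions

Our first result answers the question in [5]. It needs only $(P_1)$.

**Theorem A.** *Let $d\ge1$, $\mathbf r\in\mathbb N^d$ and $\mu\in(0,1)$. For every $y$ on $\mathbb N^d$ with $\|y\|_\infty\le\mu$, there are signs $q$ and an array $u$ supported in $\mathbb N^d$ such that*
$$y-q=\Delta^{\mathbf r}u\ \text{ on }\mathbb N^d,\qquad\|u\|_\infty\lesssim_{\mathbf r,\mu}1 .$$
*Each $q_k$ depends only on the entries of $y$ up to $k$ in lexicographic order.*

The next two theorems are the main results. They show that entropy is the only obstruction to leading order.

**Theorem B.** *For every $d\ge2$ and $\mu\in(0,1)$,*
$$\lim_{r\to\infty}\frac{C_d(r,\mu)^{1/r}}{r\ln^{d-1}r}=\frac1{\pi^d(d-1)!\,\mathsf H(\mu)} .$$

**Theorem C.** *For every $d\ge2$ and $\mu\in(0,1)$,*
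$$\mathcal E_d(B,\mu)=\exp\big(-(\mathsf H(\mu)+o(1))\lambda\big)\qquad\text{as }B\to\infty .$$

Theorem C holds for every signal in the class and uniformly on all of $\mathbb R^d$. The grid is exactly uniform, and the decoder is an ordinary smooth frequency cutoff.

### 1.5 Why hyperbolic crosses?

A hyperbolic cross spreads its measure over many scales. Suppose that $\mathbb Z^2$ is scanned along a direction whose continued fraction has very large partial quotients. Each range of scales then acts as a one-dimensional feedback loop along one convergent. This replaces one strong loop by $K$ weak loops, nested in time and pointing in different directions.

Each loop moves the value $x$ that a site is expected to take, by an amount proportional to $1-x^2$. As the site passes through the loops, $x$ approximately follows the diffusion $dX=(1-X^2)\,d\mathbf B$. The total feedback that this diffusion can absorb on its way to $\pm1$ equals the entropy of its starting point.

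### 1.6 Additional related work

Stable one-bit schemes of all orders in one dimension are due to Daubechies and DeVore [1]. Lyu and Wang [13] stabilize $\Delta_1\Delta_2$ with two bits and leave the one-bit case open. They require a stronger form of causality than Theorem A provides. The halftoning schemes of [10, 11] are built from one-dimensional recursions.

Several of our tools have known sources. Section 2 adapts Shearer's form of the local lemma [15], and rounding guided by the independence polynomial appears in [8]. The diffusion is the one-bit case of stochastic localization [3], and its entropy identity is a case of the area formula in [7]. Montanari [14] uses a related diffusion to construct sign vectors for spin glasses. Causal factorization on ordered lattices goes back to Helson and Lowdenslager [9]. Our lower bounds follow the counting idea of [12].

### 1.7 Organization

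Sections 2, 3 and 4 establish $(P_1)$, $(P_2)$ and $(P_3)$. Theorem A is proved in Section 2.2, and Theorems B and C in Section 5. Section 6 returns to neural networks. Estimates for a one-dimensional filter are deferred to Appendix A.

### 1.8 Basic notation

We identify a filter $G\in\ell^1(\mathbb Z^d)$ with its symbol $\sum_kG_kz^k$, where $z^k=e^{ik\cdot\xi}$. For filters, $\|\cdot\|_p$ is the $\ell^p$ norm of the coefficients. In particular $\|G\|_1\lesssim_d\|G\|_{C^d}$. Frequency integrals and the measure $|\Omega|$ are normalized so that $[-\pi,\pi]^d$ has measure one. An *order* on $\mathbb Z^d$ means a translation-invariant total order $\prec$.

## 2 Selecting a good run

### 2.1 A local lemma for adaptive processes

Consider a random process with finitely many steps, each with finitely many outcomes. The law of a step may depend on the entire past.

**Lemma 2.1.** *Let $(M_v)_{v\in V}$ be finitely many nonnegative supermartingales. Suppose that $M_v$ changes only at steps in a deterministic set $T_v$, that each $T_v$ meets at most $D\ge1$ of the others, and that all initial values are at most $1/(4D)$. Then the outcomes can be chosen one at a time so that all $M_v$ stay below $1$.*

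*Proof.* Join $v$ and $v'$ when $T_v\cap T_{v'}\neq\emptyset$, and let $N[v]$ be the closed neighborhood of $v$. For $U\subseteq V$ put $\mathcal Z_U(x)=\sum_I\prod_{v\in I}(-x_v)$, summing over independent sets $I\subseteq U$. Then
$$\mathcal Z_U=\mathcal Z_{U\setminus v}-x_v\mathcal Z_{U\setminus N[v]}\qquad(v\in U).\tag{2.1}$$
Call $x\ge0$ *safe* if all $\mathcal Z_U(x)$ are positive. If every $x_v\le1/(4D)$, induction on $|U|$ gives $\mathcal Z_U\ge(1-\frac1{2D})\mathcal Z_{U\setminus v}>0$, because $(1-\frac1{2D})^{-D}\le2$. So the initial vector is safe.

The coordinates that can change at one step form a clique. At a safe point, $\mathcal Z_V$ is an affine function of these coordinates with negative slopes. By the supermartingale property, some outcome keeps $\mathcal Z_V$ positive. It is then positive on the segment from the old vector to the new one.

Suppose some $\mathcal Z_U$ vanished on this segment, and take the first such point. There (2.1) gives $\mathcal Z_V\le\mathcal Z_U=0$, a contradiction. Hence the new vector is safe. Finally, $\mathcal Z_{\{v\}}=1-x_v$. ∎

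We mostly apply this to Azuma's supermartingale. Let $S$ be a martingale started at $0$, with increments bounded by predictable numbers $c_t$ satisfying $\sum c_t^2\le\Sigma$. For $a>0$,
$$\exp\Big(\frac a\Sigma(S-a)+\frac{a^2}{2\Sigma^2}\Big(\Sigma-\sum_{\text{past }t}c_t^2\Big)\Big)\tag{2.2}$$
is a supermartingale. It starts at $e^{-a^2/2\Sigma}$ and is at least $1$ whenever $S\ge a$.

### 2.2 Proof of Theorem A

Define polynomials $h$ and $G$ by
$$1-h=\prod_\ell\Big(1-\frac1N\sum_{n=1}^Nz_\ell^n\Big)^{r_\ell}=G\prod_\ell(1-z_\ell)^{r_\ell}.$$
Then $h_0=0$, $\|h\|_2\lesssim_{\mathbf r}N^{-1/2}$, and $h$ has $O_{\mathbf r}(N^d)$ terms.

Visit a box $\{0,\dots,n\}^d$ in lexicographic order. At $k$, let $x_k$ be $y_k+(h*e)_k$ clipped to $[-1,1]$. Draw a sign $q_k$ with mean $x_k$, and put $e_k=x_k-q_k$.

Apply (2.2) to each martingale $\pm(h*e)_k$ with $a=1-\mu$. The initial values are exponentially small in $N$, while $D=O_{\mathbf r}(N^{2d})$. For large $N=N(\mathbf r,\mu)$, Lemma 2.1 gives a run without clipping. On this run $y-q=(1-h)*e=\Delta^{\mathbf r}(G*e)$ in the box, and $\|G*e\|_\infty\le2\|G\|_1$.

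The choice at $k$ uses no later entry of $y$. Letting $n\to\infty$ along a fixed ultrafilter preserves this property and completes the proof. ∎

## 3 Quantization at the entropy rate

Fix $\mu\in(0,1)$ and $0<c<c'<\mathsf H(\mu)$. In this section, implicit constants depend only on these numbers, and $o(1)$ refers to a parameter $K\to\infty$. We write $X\lessapprox Y$ for $X\le(\ln K)^{O(1)}Y$.

### 3.1 The basic filter

With $\epsilon_0=(c'-c)/2$ and $s=K(1-z)$, define
$$\Theta(z)=\exp\Big(-\frac{2z}{1-z}\Big),\qquad \Phi(z)=\exp\Big(\frac{\epsilon_0}{\sqrt{K(1+K)}}-\frac{\epsilon_0}{\sqrt{s(1+s)}}\Big),$$
$$F=\Theta^{c/K}\Phi=1+h=1+\sum_{n\ge1}h_nz^n .$$
On the unit circle, $|\Theta|=e$ and $\Phi$ vanishes to infinite order at $z=1$. Hence $\Theta^a\Phi^b$ is smooth there for all $a\ge0$ and $b>0$.

**Theorem 3.1.** *For every sufficiently large tenth power $K$ there are $M,\epsilon_*,C_*>0$ with the following property. Let $\prec$ be an order on $\mathbb Z^d$, and let $v_1,\dots,v_K\in\mathbb Z^d$ satisfy $0\prec v_1$ and $Mv_i\prec v_{i+1}$. Let $G$ be a real filter such that $G-1$ is supported in $\{k\succ0\}$ and*
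$$\Big\|G-\prod_{i=1}^KF(z^{v_i})\Big\|_1\le\epsilon_* .$$
*Then every $y$ with $\|y\|_\infty\le\mu$ satisfies $y-q=G*u$ for some signs $q$ and some $u$ with $\|u\|_\infty\le C_*$.*

The proof occupies the rest of this section. We take $M\ge K^{20}$ and set
$$K=L^{10},\quad N=L^9,\quad m=L^5,\quad R=K^{12},\quad A=K^{8K},\quad\eta=e^{-K},\quad\delta=K^{-2K}.$$
The weight $\varpi_n=\exp\big((n/(K\ln^{10}K))^{1/5}\big)$ is submultiplicative. It satisfies $\sum_n\varpi_n^{-1}\lessapprox K$ and $\sum_{n>R}\varpi_n^{-1}\le e^{-2K^2}$. The next lemma is proved in Appendix A.

**Lemma 3.2.** *(a) We have $K\|h\|_2^2\le c+c'+o(1)$, $\ \|\varpi h\|_1\lessapprox1$, and $\|\varpi h\|_\infty+\|\varpi\Delta h\|_1\lessapprox1/K$.*

*(b) Let $a_n=O(1)$, and suppose that all partial sums of $a_n-1$ are $O(N)$. Define $(Z_n)_{n\geq1}$ recursively by $Z=h+h*((a-1)Z)$. Then $\varpi_n|Z_n-h_n|\lessapprox N/K^2$, and as filters*
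$$1+aZ=F*\big(1+(a-1)Z\big).\tag{3.1}$$

Here $aZ$ is the entrywise product. Identity (3.1) says that feedback can be distributed with prescribed weights and remain an exact multiple of $F$.

### 3.2 The entropy budget

For $\theta\in(\mu,1]$ let $w(x)=(\theta^2-x^2)_+$. Consider the diffusion $dX=w(X)\,d\mathbf B$ on $[-\theta,\theta]$, where $\mathbf B$ is Brownian motion. Put
$$U(s,x)=\mathbb E_x\,w(X_s),\qquad W(s)=U(s,\mu).$$
The coefficient is a polynomial on this invariant interval. So $U$ is smooth on $[0,\infty)\times[-\theta,\theta]$, is even in $x$, and solves $\partial_sU=\frac12w^2\partial_x^2U$.

When $\theta=1$, the process converges to $\pm1$. Since $\mathsf H''(x)=-1/(1-x^2)$, Itô's formula gives $\int_0^\infty W=2\mathsf H(\mu)$. By continuity we can fix $\theta<1$, $s_*<\infty$ and $\kappa>0$ such that $W\ge2\kappa$ on $[0,s_*]$ and
$$\int_0^{s_*}\frac{(W-\kappa)^2}{W+1-\theta^2+\kappa}\,ds>2c' .\tag{3.2}$$
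Starting from $s_K=0$, define
$$W_i=W(s_i),\qquad\sigma_i^2=\frac{2c'}K\cdot\frac{W_i+1-\theta^2+\kappa}{(W_i-\kappa)^2},\qquad s_{i-1}=s_i+\sigma_i^2 .$$
Comparing with Riemann sums for (3.2) shows that $s_0<s_*$ for large $K$. This is the only place where $c'<\mathsf H(\mu)$ is used.

### 3.3 A nested random scheme

We first choose $x^K\in\{\pm\mu\}^{\mathbb Z^d}$ so that $\beta^{K+1}:=x^K-y$ has the following property, with $i=K+1$:
$$\Big|\frac1A\sum_{n=0}^{A-1}\beta^i_{k-nv_j}\Big|\le\delta\qquad\text{for all }k\text{ and all }j<i.\tag{3.3}$$
Independent unbiased rounding, (2.2), Lemma 2.1 and compactness provide such a choice. Here and below, the superscript $i$ denotes a level.

Fix a finite set $\Lambda\subset\mathbb Z^d$. For $k\in\Lambda$ we generate $x_k^{K-1},\dots,x^0_k$ and then $q_k$. Time $t$ runs through $\mathbb Z^d$ in increasing order. At time $t$ we first *finalize* the site $t$. Then, for each $i$, we *process* the site $t+v_i$ at level $i$, which determines $x^{i-1}_{t+v_i}$. Only finitely many of these operations involve $\Lambda$.

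Cut each line $k+\mathbb Zv_i$ into level-$i$ *cells* of $N$ consecutive sites, and each cell into *windows* of $L$ consecutive sites. We describe level $i$, omitting that superscript. Some sites become *pinned* in step 3 and remain so at all lower levels.

1. **Weights.** A cell is *complete* when all its sites have been processed at level $i+1$. Level-$K$ cells are complete from the start. Put $w_k=w(x_k)$ on $\Lambda$ and $w_k=W_i$ elsewhere, and let $\bar w$ be the cell average. The cell is *regular* if $|\bar w-W_i|\le\kappa$, and then $a_k=w_k/\bar w$. Otherwise $a$ is zero on pinned sites and constant on the others, with cell average $1$.

2. **Feedback.** For a site $p$, apply Lemma 3.2(b) to the weights $a_{p+nv_i}$, replaced by zero in the cell of $p$. Call the result $Z(p+nv_i,p)$. Let $\mathcal P(k)$ consist of the sites $k-nv_i$, $1\le n\le R$, outside the cell of $k$. With the errors $e_p$ of step 4, set
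$$f_k=a_k\sum_{p\in\mathcal P(k)}Z(k,p)e_p,\qquad \tilde x_k=x_k+f_k .$$

3. **Update.** When its first site is processed, a window is declared *forced* if its cell is irregular, or if the sum of $e$ over the earlier windows of that cell exceeds $N/L$ in modulus.

   In a forced window, the values $\tilde x_k$ with $k\in\Lambda$ are rounded at once to $x_k^{i-1}=\pm(1-\eta)$, and these sites are pinned. We use first order $\Sigma\Delta$ with a uniformly random initial state. This rounding is unbiased, and its errors sum to at most $2$ in modulus.

   In an unforced window, for $k\in\Lambda$, put $\gamma_p=Z(k,p)/\bar w$, where $\bar w$ belongs to the cell of $k$. Let
$$Y_k=\sum_{p\in\mathcal P(k)}\gamma_pe_p,\qquad V_k=\sum_{p\in\mathcal P(k)\cap\Lambda}\gamma_p^2(1-\tilde x_p^2).$$
   Draw $\zeta_k=\pm\sqrt{(\sigma_i^2-V_k)_+}$ with a fair sign, and set $x_k^{i-1}=x_k+w_k(Y_k+\zeta_k)$.

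4. **Finalization.** For $k\in\Lambda$, draw a sign $q_k$ with mean $x^0_k+\rho_k$. The correction $\rho_k$ is specified in Section 3.6. It is determined by earlier operations and satisfies $|\rho_k|\le\eta$. Put
$$e^0_k=q_k-\rho_k-x^0_k,\qquad e_k^i=q_k-\rho_k-\tilde x^i_k .$$
   A pinned site is *wrong* if $q_k$ and $x^0_k$ have opposite signs.

Write $\iota^i=x^{i-1}-\tilde x^i$, and set $e^i=\iota^i=0$ off $\Lambda$. The run is *aborted* as soon as a cell has $m$ pinned sites at its completion, or a cell has $m$ wrong sites. All later steps are then void.

**Lemma 3.3.** *Until it is aborted, the scheme is well defined. Unpinned sites have $|x^i_k|\le\theta$, pinned sites never move again, $|e^i_k|\le3$, and*
$$\Big|\sum_{p\in\mathcal P(k)}Z(k,p)e_p\Big|\lessapprox 1/L .\tag{3.4}$$

*Proof.* We use induction on time. The weights are at most $2+1/\kappa$ and have cell averages $1$, so Lemma 3.2(b) applies.

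Consider the partial sums of $e$ in a cell. Any window changes them by at most $3L$. A window that starts with a partial sum above $N/L$ in modulus is forced. Its total contribution is at most $2+2L\eta$, plus $3$ for each wrong site. Hence all partial sums in a cell are $O(N/L)$.

Summation by parts on each cell now bounds the sum in (3.4), with $h$ in place of $Z$, by $O(N/L)(\|h\|_1/N+\|\Delta h\|_1)\lessapprox1/L$. Replacing $h$ by $Z$ costs $\lessapprox N/K=1/L$.

Thus $f_k$, $Y_k$ and $\zeta_k$ are $o(1)$. The map $x\mapsto x+w(x)D$ preserves $[-\theta,\theta]$ for $|D|\le1/2$. Pinned sites have $a_k=w_k=0$. The remaining assertions follow. ∎

### 3.4 Martingale structure

The *innovations* at a site $p$ are $e^0_p$, the variables $\zeta_p^i$, and the variables $\iota^i_p$ in forced windows. Each has conditional mean zero.

Let $J\ge0$ be a deterministic, finitely supported function on $\mathbb Z^d$. A *$J$-sum* is a martingale formed from innovations, in which the coefficient of each innovation at $p$ is known before it is drawn and has modulus at most $J(p)$. For a $J$-sum, (2.2) applies with
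$$\Sigma=O(L\|J\|_2^2).\tag{3.5}$$
Indeed, $\sum_i\sigma_i^2\le s_*$, a site becomes pinned at most once, and a window has $L$ sites.

Put $\bar h_0=1$ and $\bar h_n=(2+1/\kappa)(|h_n|+K^{-1.05}/\varpi_n)$ for $1\le n\le R$. This sequence dominates the feedback coefficients. Define
$$b\Big(\sum_jn_jv_j\Big)=\prod_j\bar h_{n_j}\qquad(0\le n_j\le R),$$
and let $b=0$ elsewhere. Since $M\ge K^{20}$, such representations are unique even for $|n_j|\le10R$.

Lemma 3.2 gives $\sum_{n\ge1}\bar h_n^2=O(1/K)$, $\max_{n\ge1}\bar h_n\lessapprox1/K$, and $\|b\|_1\le K^K$. Suppose $k-k'=\sum n_jv_j$ with $|n_j|\le4R$ and exactly $\nu$ nonzero coefficients. The product structure then yields
$$\sum_pb(k-p)\,b(k'-p)\lesssim\big((\ln K)^{O(1)}/K\big)^\nu .\tag{3.6}$$

**Lemma 3.4.** *The error $e^i_k$ is a $b(k-\cdot)$-sum. It involves only sites $k-\sum_{j<i}n_jv_j$. Apart from the one in $\iota_k^i$, its innovations are drawn after time $k-v_i$.*

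*Proof.* On $\Lambda$ we have $e^i=\iota^i+f^{i-1}+e^{i-1}$, with $f^0=0$. Expand this recursion. An innovation of level $j$ at $p$ reaches $k$ along a unique path, which takes at most one feedback step at each level $j'$ with $j\le j'<i$. Its coefficient is therefore at most $b(k-p)$ in modulus.

The factor from level $j'$ depends only on cells completed by time $p+3Rv_{j'}-v_{j'+1}$. The innovation is drawn no earlier than $p-Lv_{j'}$, which is later. The last assertion follows from $3Rv_{i-1}\prec v_i$. ∎

We next show that cell averages follow the diffusion. Call $k\in\Lambda$ *exceptional at level $j$* if some site $k-nv_j$ with $0\le n\le R$ lies in a forced level-$j$ window. A site in a level-$i$ cell is *exceptional* if it is exceptional at some level $j>i$.

**Lemma 3.5.** *For each level-$i$ cell $I$ there are two $J$-sums $S'_I$ and $S''_I$, with*
$$J\lessapprox\frac1N\sum_{k\in I}b(k-\cdot),\tag{3.7}$$
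*that have the following property. If at its completion $I$ has fewer than $m$ exceptional sites and $|S'_I|,|S''_I|\le1/L$, then $I$ is regular.*

*Proof.* Suppose that $k$ is not exceptional at level $j$, and work at that level. All cells meeting $\mathcal P(k)\cup\{k\}$ are regular. Also $1-\tilde x_p^2\le w_p+1-\theta^2+o(1)$.

In $V_k$, replace $Z^2$ by $h^2$, and then by the minimum of $h^2$ on each cell. Discard the partial cells at the ends. By Lemma 3.2 these changes cost $\lessapprox N/K^2$. Therefore
$$V_k\le\frac{(W_j+1-\theta^2+\kappa)\|h\|_2^2+o(1/K)}{(W_j-\kappa)^2}\le\sigma_j^2 ,$$
and so $\zeta_k^2=\sigma_j^2-V_k$.

Put $D_j=Y_k+\zeta_k$. Since $q_p^2=1$, we have $e_p^2=1-\tilde x_p^2-2\tilde x_pe_p+O(\eta)$ on $\Lambda$. It follows that $D_j^2-\sigma_j^2=Q_j+O(\eta)$, where
$$Q_j=2\sum_{p\in\mathcal P(k)}\gamma_p\Big(\sum_{p'\in\mathcal P(k),\,p'\prec p}\gamma_{p'}e_{p'}-\gamma_p\tilde x_p\Big)e_p+2Y_k\zeta_k .$$

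Let $U_j=U(s_i-s_j,\cdot)$, so that $U_i=w$ and $U_K(\pm\mu)=W_i$. If $k$ is not exceptional at any level $\ge j$, Taylor's formula and the equation for $U$ give
$$U_{j-1}(x_k^{j-1})-U_j(x_k^j)=U_{j-1}'wD_j+\tfrac12U_{j-1}''w^2Q_j+O(|D_j|^3+K^{-2}).\tag{3.8}$$
The functions on the right are evaluated at $x^j_k$.

We extend $D_j$ and $Q_j$ to all $k\in I\cap\Lambda$ as follows. Set both to zero if $k$ is exceptional above level $j$, or if its level-$j$ cell is irregular. Otherwise, omit the terms whose last factor $e_p$ or $\zeta_k$ belongs to a forced level-$j$ window. Define
$$S'_I=\frac1N\sum_{k\in I\cap\Lambda}\sum_{j>i}\Big(U_{j-1}'wD_j+\tfrac12U_{j-1}''w^2Q_j\Big),\qquad S''_I=\frac1N\sum_{k\in I\cap\Lambda}\sum_{j>i}Q_j .$$
The multiplier of $e^j_p$, where $p=k-nv_j$, is $\lessapprox\bar h_n$. It is known before $p$ is processed at level $j$. If the window of $p$ is forced, it is known to vanish before that window is rounded. Similarly, the multiplier of $\zeta_k^j$ is predictable and $\lessapprox1$. For fixed $k$, different levels $j$ involve different innovations. So Lemma 3.4 gives (3.7).

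For each $k$, sum (3.8) from $j=K$ down to $j=i+1$, stopping before the first exceptional level. The cubic terms are at most $o(1)\sum D_j^2=o(1)(\sum Q_j+O(1))$. An exceptional site contributes a further error $\lessapprox1$. Averaging over $I$, we obtain
$$|\bar w-W_i|\le|S'_I|+o(1)(1+|S''_I|)+(\ln K)^{O(1)}m/N=o(1).\qquad∎$$

### 3.5 Existence of a good run

Write $F_i=F(z^{v_i})$. At each level $i\le K$, define on all of $\mathbb Z^d$
$$g_k=f_k-\sum_{n=1}^RZ(k,k-nv_i)e_{k-nv_i},\qquad\beta^i=\iota+g,\qquad\tau^i=e+f-F_i*(e+g).\tag{3.9}$$
Both $\beta^i_k$ and $\tau^i_k$ are known at time $k-v_i$, and $|\beta_k^i|\lessapprox1$. By (3.1), $\tau^i$ would vanish if the sums were not truncated at $R$. Hence $|\tau_k^i|\le e^{-K^2}$.

**Proposition 3.6.** *For large $K$ there is a run that is never aborted and satisfies (3.3) for every $i$.*

*Proof.* For a level-$i$ cell $I$, let $S_I$ be the martingale $N^{-1}\sum_{k\in I}e^i_k$. It also satisfies (3.7). Call $I$ *deviant* if one of $|S_I|,|S'_I|,|S''_I|$ exceeds $1/L$ at some time. We avoid three kinds of events.

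*(i) A level-$i$ cell contains distinct sites $k_1,\dots,k_m$, and there are deviant cells $I_1,\dots,I_m$ of levels $j_s>i$ with $k_s-n_sv_{j_s}\in I_s$ for some $0\le n_s\le R$.*

Fix the sites and the cells. For each cell fix one of its three martingales and a sign. Stop each martingale when its modulus first exceeds $1/L$, and add them with these signs. It suffices to keep every such sum below $m/L$.

The cells $I_s$ have distinct $v_i$-coordinates. Given $k\in I_s$ and $s'\ne s$, all but at most one site of $I_{s'}$ differ from $k$ in at least two coordinates. By (3.6), our sum is a $J$-sum with
$$\|J\|_2^2\lessapprox\frac{mN}{N^2}\Big(1+\frac NK+\frac mK+\frac{mN}{K^2}\Big)\lessapprox\frac mN .$$
Since $mN/L^3=K^{1.1}$, (3.5) shows that the supermartingale (2.2) starts below $\exp(-K^{1.05})$.

*(ii) A cell has $m$ wrong sites.*

A site is wrong with conditional probability at most $\eta$. Start from the value $\eta^m2^N\le\exp(-K^{1.05})$. At each finalization in the cell, multiply by $1/(2\eta)$ if the site is wrong and by $1/2$ otherwise. This is a supermartingale, and it reaches $1$ if the event occurs.

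*(iii) An average in (3.3) with $i\leq K$ exceeds $\delta$ in modulus.*

By Lemma 3.4, $\beta^i_k$ is a $b(k-\cdot)$-sum. The average is therefore a $J$-sum with $\|J\|_2\le\|b\|_1A^{-1/2}\le K^{-3K}$. Again (2.2) starts below $\exp(-K^{1.05})$.

The steps of the process can be listed in advance, with unused steps left void. Each supermartingale changes only at steps attached to a fixed set of $K^{O(K)}$ sites, and each step affects $K^{O(K)}$ of them. So Lemma 2.1 applies with $D=K^{O(K)}$ and gives a run avoiding all three kinds of events.

On this run we claim that every completed cell has fewer than $m$ exceptional sites, and is deviant if it is irregular. This is clear at level $K$. Suppose it holds above level $i$.

A forced window at a higher level lies in a deviant cell. Indeed, either that cell $I'$ is irregular, or its earlier windows have a large sum. By Lemma 3.4, this sum equals $NS_{I'}$ at the moment the window is declared forced. Thus $m$ exceptional sites in a level-$i$ cell would produce event (i). Lemma 3.5 completes the induction.

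Sites that are pinned at the completion of a cell are exceptional. Together with (ii), this rules out an abort. ∎

### 3.6 Proof of Theorem 3.1

Choose a real Laurent polynomial $E$ such that $\Pi=1-FE$ satisfies
$$\|\Pi\|_1=O(1),\qquad\|(1-z)\Pi\|_1\le\delta/(AK).$$
To do so, take a sufficiently narrow dilate $\Pi_0$ of a smooth even bump equal to $1$ near $z=1$. Then truncate the Fourier series of the smooth function $(1-\Pi_0)/F$. Put
$$E_i=\prod_{j<i}E(z^{v_j}),\qquad T_i=\prod_{j\ge i}F_j\qquad(1\le i\le K+1).$$
Increase $M$ so that $E_i$ is supported in $\{k\succ-v_i\}$ for $i\le K$. Define
$$\rho^*=(G-T_1)*e^0+\sum_{i=1}^{K+1}(GE_i-T_i)*\beta^i-\sum_{i=1}^KT_{i+1}*\tau^i .\tag{3.10}$$
The support conditions show that $\rho_k^*$ is known before $k$ is finalized. We run the scheme with $\rho_k=\rho^*_k$ if $|\rho_k^*|\le\eta$, and with $\rho_k=0$ otherwise.

On the run of Proposition 3.6, (3.3) gives, for $j<i$,
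$$\|\Pi(z^{v_j})*\beta^i\|_\infty\le\|\Pi\|_1\delta+A\|(1-z)\Pi\|_1\|\beta^i\|_\infty=O(\delta).$$
Moreover $T_1E_i-T_i=T_i\big(\prod_{j<i}(1-\Pi(z^{v_j}))-1\big)$. Telescoping this product, we find
$$\|\rho^*\|_\infty\le(\ln K)^{O(K)}(\delta+e^{-K^2})+O_K(\epsilon_*)\le\eta$$
for small $\epsilon_*$. Hence $\rho=\rho^*$ on $\Lambda$.

All fields are bounded independently of $\Lambda$. Let $\Lambda\uparrow\mathbb Z^d$ and pass to a pointwise limit along a subsequence. In the limit, (3.9) reads
$$q-\rho-x^i=F_i*(q-\rho-x^{i-1}+\beta^i)+\tau^i .$$
Iterating this identity gives
$$q-\rho-y=T_1*e^0+\sum_{i=1}^{K+1}T_i*\beta^i+\sum_{i=1}^KT_{i+1}*\tau^i .$$
Adding (3.10), we obtain $q-y=G*\big(e^0+\sum_iE_i*\beta^i\big)$. The expression in parentheses is bounded in terms of $K$ alone. ∎

## 4 Approximation of the filter

We now show that a perturbation of $\prod_iF(z^{v_i})$ can realize any attenuation profile that is spread over many scales. For an integer $r\ge2$, let
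$$\varrho=1-r^{-2},\qquad \mathcal J_r=\prod_{\ell=1}^d\Big(\frac{1-z_\ell}{1-\varrho z_\ell}\Big)^r .$$
The symbols $\mathcal J_r$ are uniformly bounded. From here on, asymptotic notation refers to $r\to\infty$.

**Theorem 4.1.** *Let $d\ge2$. For a sequence of integers $r\to\infty$, let $\phi_r:[-\pi,\pi]^d\to[0,r^2]$ be a nonincreasing function of each $|\xi_\ell|$. Suppose that the image of $\phi_r\,d\xi$ under*
$$\xi\mapsto t=(-\log_r|\xi_1|,\dots,-\log_r|\xi_d|)$$
*converges weakly to a measure $\mathfrak m$ on $[0,1]^d$. Assume that $\mathfrak m$ has atomless marginals and total mass $c_0\in(0,\mathsf H(\mu))$.*

*Then for large $r$ there is a smooth symbol $\Psi$ with $\operatorname{Re}\Psi\ge\phi_r-1$ and $\|\Psi\|_{C^d}\le r^{O(1)}$, such that every $y$ with $\|y\|_\infty\le\mu$ can be written as*
$$y-q=(\mathcal J_re^{-\Psi})*u,\qquad q_k\in\{\pm1\},\quad\|u\|_\infty=O(1).$$

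Fix $c\in(c_0,\mathsf H(\mu))$. Choose a small $\epsilon>0$, and $K>d$ as in Theorem 3.1, such that
$$(1+\epsilon)^d\frac{c_0}{j_*+1}\le\frac cK,\qquad\text{where } j_*=K-d .\tag{4.1}$$
These numbers stay fixed as $r\to\infty$.

### 4.1 The scanning order

Choose $\alpha_1$ with $\mathfrak m\{t_1<\alpha_1\}=c_0/(j_*+1)$, and put $\varsigma=\min(t_1,t_2+\alpha_1)$. The distribution of $\varsigma$ under $\mathfrak m$ has no atoms. So we can choose $\alpha_1<\dots<\alpha_{j_*}<1$ that divide it into $j_*+1$ parts of equal mass. Set $\alpha_0=0$, $\alpha_{j_*+1}=7$ and $\bar\alpha_j=(\alpha_j+\alpha_{j+1})/2$.

Define vectors in $\mathbb Z^2\subseteq\mathbb Z^d$ by
$$p_{-1}=\mathbf e_2,\qquad p_0=\mathbf e_1,\qquad p_{j+1}=p_{j-1}-m_jp_j,\qquad m_j=\lceil r^{\alpha_{j+1}-\alpha_j}\rceil .$$
Consecutive vectors form a basis of $\mathbb Z^2$. For $j\ge1$, the two coordinates of $p_j$ have sizes $\asymp r^{\alpha_j}$ and $\asymp r^{\alpha_j-\alpha_1}$. Regarding $\varsigma$ as a function of $\xi$, we get
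$$\max_{\ell=1,2}|p_{j,\ell}\,\xi_\ell|\asymp r^{\alpha_j-\varsigma(\xi)}\qquad(j\ge1).\tag{4.2}$$

Let $\omega$ be the linear form on $\mathbb Z^2$ with $\omega(p_{j_*})=1$ and $\omega(p_{j_*+1})=1/\sqrt2$. Then $\omega(p_{j-1})>m_j\omega(p_j)>0$ for $0\le j\le j_*$. Declare $k\succ0$ if the last nonzero entry of $(\omega(k_1,k_2),k_3,\dots,k_d)$ is positive. For large $r$, the vectors
$$(v_1,\dots,v_K)=(p_{j_*},\dots,p_1,\mathbf e_1,\dots,\mathbf e_d)$$
satisfy the separation hypothesis of Theorem 3.1.

### 4.2 A smooth majorant

Extend $\phi_r$ by zero to $\mathbb R^d$, and put $\phi^+(\xi)=\phi_r\big(((|\xi_\ell|-r^{-3})_+)_\ell\big)$. This changes $\phi_r$ by $O(1/r)$ in $L^1$.

Let $X_\ell$ and $Y_\ell$ be independent random variables. The $X_\ell$ have a fixed smooth even density supported in $[-1,1]$, and the $Y_\ell$ have a fixed smooth density supported in $[1,1+\epsilon]$. Let $\psi$ be the periodization of $\mathbb E\,\phi^+\big(((\xi_\ell-r^{-3}X_\ell)/Y_\ell)_\ell\big)$. By monotonicity $\psi\ge\phi_r$. Its Fourier coefficients are
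$$\hat\psi(k)=\int\phi^+(\xi)\prod_\ell\chi(k_\ell\xi_\ell)\,\chi_0(k_\ell r^{-3})\,d\xi ,\tag{4.3}$$
where $\chi$ and $\chi_0$ are Schwartz functions with $1\le\chi(0)\le1+\epsilon$ and $\chi_0(0)=1$. Define
$$\Psi=2\sum_{k\succ0}\hat\psi(k)z^k .$$
Then $\operatorname{Re}\Psi=\psi-\hat\psi(0)\ge\phi_r-1$ and $\|\Psi\|_{C^d}\le r^{O(1)}$.

Cut the range of $\varsigma$ at $\bar\alpha_0,\dots,\bar\alpha_{j_*-1}$. This partitions the frequencies into sets $\Omega_0,\dots,\Omega_{j_*}$, listed by increasing $\varsigma$. Restricting the integral (4.3) to $\Omega_j$ defines functions $\psi_j\ge0$ with $\psi=\sum_j\psi_j$.

For the $j$-th piece, write $k=bp_j+ap_{j-1}+k'$, where $k'$ collects the coordinates $3,\dots,d$. Use the corresponding torus variables
$$(\mathsf z_1,\dots,\mathsf z_d)=(z^{p_j},z^{p_{j-1}},z_3,\dots,z_d).$$
This change of basis preserves $\ell^1$ norms. Write $k\succ_j0$ if the last nonzero entry of $(b,a,k')$ is positive, and put $\Psi_j=2\sum_{k\succ_j0}\hat\psi_j(k)z^k$.

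**Lemma 4.2.** *We have $\|\Psi-\sum_j\Psi_j\|_1\to0$.*

*Proof.* The orders $\prec$ and $\prec_j$ disagree on the sign of $k$ only if $k'=0$, $a\neq0$ and $|b|>m_j|a|$. In that case $|b|r^{\alpha_j-\bar\alpha_j}\ge|b|^{1/2}$.

If $1\le j<j_*$, then (4.2) gives $\max_\ell|k_\ell\xi_\ell|\gtrsim|b|^{1/2}$ on $\Omega_j$. The same holds for $j=0$, because $|\xi_1|\ge r^{-\bar\alpha_0}$ on $\Omega_0\cap\operatorname{supp}\phi^+$. For $j=j_*$ we have $|k_1|r^{-3}\gtrsim|b|^{1/2}$.

In every case (4.3) gives $\hat\psi_j(k)=O(|b|^{-3})$. The sum over these $k$ tends to zero, since $m_j\to\infty$. ∎

Let $c_j^-$ and $c_j^+$ be $\chi(0)^d$ times the $\mathfrak m$-masses of the parts of $\Omega_j$ where $\varsigma<\alpha_j$ and $\varsigma>\alpha_j$, respectively. Thus $c_0^-=0$. With $c^-_{j_*+1}=0$, (4.1) gives
$$c_j^++c_{j+1}^-\le c/K\qquad(0\le j\le j_*).\tag{4.4}$$

**Lemma 4.3.** *In $\ell^1$, with respect to the variables $\mathsf z$,*
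$$e^{-\Psi_j}\prod_\ell\Phi(\mathsf z_\ell)^{1/(2K)}\longrightarrow\Theta(\mathsf z_1)^{c_j^+}\,\Theta(\mathsf z_2)^{c_j^-}\prod_\ell\Phi(\mathsf z_\ell)^{1/(2K)} .$$

*Proof.* Let $\mathcal D=\prod_\ell(1-\mathsf z_\ell)$. We first show that for a large fixed $n$, the coefficients of $\mathcal D^n\Psi_j$ are
$$O\big((1+|(b,a,k')|)^{-3d}\big)\qquad\text{uniformly in }r.\tag{4.5}$$
They are finite differences of the bounded sequence $2\hat\psi_j(k)\mathbf 1[k\succ_j0]$.

For $j=0$, differentiating (4.3) in a real variable $k_\ell$ gives $|\partial_{k_\ell}^n\hat\psi_0|\lesssim|k_\ell|^{-n}$. Use the $n$-th difference in the coordinate of largest modulus. When that coordinate is large, the indicator is constant along this difference, and (4.5) follows.

Now let $j\ge1$. The function $\psi_j$ is supported where $|1-\mathsf z_2|\le r^{-\epsilon_1}$, for a fixed $\epsilon_1>0$. Its $C^{3d}$ norm in the variables $\mathsf z$ is $r^{O(1)}$. So for large $n$,
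$$\|(1-\mathsf z_2)^n\psi_j\|_{C^{3d}}\to0 .\tag{4.6}$$
If $k'\ne0$ or $|a|>n$, the indicator is constant along the $n$-th difference in $a$, and (4.6) applies. It remains to treat $k'=0$ with $a$ bounded. There $|k_\ell|\ge|bp_{j,\ell}|/2$ for $\ell=1,2$ and real $|b|\ge1$. Hence (4.3) gives $|\partial_b^n\hat\psi_j|\lesssim|b|^{-n}$, and we use the $n$-th difference in $b$. This proves (4.5).

Next we identify the limit. For fixed $a,b$ and $k'=0$, formulas (4.2) and (4.3) and the weak convergence give
$$\hat\psi_j(k)\to c_j^++c_j^-\mathbf 1[b=0].$$
For $j=0$ the limit is $c_0^+$ for every fixed $k$, because the marginals of $\mathfrak m$ have no atom at $0$. By this fact or by (4.6), the terms with $k'\ne0$ disappear in the limit after differencing in $a$. The term $c_j^+\mathbf 1[a\ge1]$ disappears after differencing in $b$. In view of (4.5),
$$\mathcal D^n\Psi_j\to\mathcal D^n\Big(c_j^+\frac{2\mathsf z_1}{1-\mathsf z_1}+c_j^-\frac{2\mathsf z_2}{1-\mathsf z_2}\Big)\qquad\text{in }C^d .$$

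Since $\operatorname{Re}\Psi_j\ge-1$, the derivatives of $e^{-\Psi_j}$ up to order $d$ are $O(|\mathcal D|^{-O(1)})$. The factors $\Phi(\mathsf z_\ell)^{1/(2K)}$ vanish to infinite order at $\mathsf z_\ell=1$. So the left side of the lemma is bounded in $C^d$ and converges almost everywhere to the right side. The first fact makes the $\ell^1$ tails uniformly small, and the second gives convergence of each coefficient. ∎

### 4.3 Proof of Theorem 4.1

Each factor of $\mathcal J_r$ has logarithmic derivative $-r^{-1}(1-z)^{-1}(1-\varrho z)^{-1}$ and tends to $1$ away from $z=1$. The last paragraph of the previous proof therefore also shows that
$$(\mathcal J_r-1)\prod_\ell\Phi(z_\ell)^{1/(2K)}\to0\qquad\text{in }\ell^1 .$$

In the product of the limits in Lemma 4.3, the exponent of $\Theta(z^{v_i})$ is at most $c/K$, by (4.4). Write it as $c/K-\kappa_i$, and put
$$\Xi=\prod_{i=1}^K(\Theta^{\kappa_i}\Phi)(z^{v_i}),\qquad G=\mathcal J_re^{-\Psi}\,\Xi .$$
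Then $\|\Xi\|_1=O(1)$, and $G-1$ is real and supported in $\{k\succ0\}$.

Together, the $j_*+2\le K$ limits above use at most the power $1/2$ of each $\Phi(z^{v_i})$. The unused part of $\Xi$ thus has bounded $\ell^1$ norm. Since $\ell^1$ is a Banach algebra, Lemmas 4.2 and 4.3 give $\|G-\prod_iF(z^{v_i})\|_1\to0$. Apply Theorem 3.1 and absorb $\Xi$ into $u$. ∎

## 5 The optimal rates

### 5.1 The entropy obstruction

We use Vaaler's theorem [16]: every central $m$-dimensional section of a unit cube has volume at least $1$.

**Lemma 5.1.** *Let $0<\gamma<\mu/3$, and let $\Omega$ be a symmetric, compact, Jordan measurable set of frequencies with $|\Omega|>0$. Let $\mathcal A,\mathcal B$ be real summable filters. Assume that $\mathcal A=1$ on $\Omega\cup\{0\}$, that $\mathcal B\ne0$ on $\Omega$, and that $|\mathcal B|\le\gamma$ at frequency $0$.*

*Consider inputs $y=\mu-\gamma+y'$, where $y'$ is periodic with spectrum in $\Omega$ and $\|y'\|_\infty\le\gamma^2$. If each of them satisfies $\mathcal A*(y-q)=\mathcal B*u$ with signs $q$ and $\|u\|_\infty\le1$, then*
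$$\int_\Omega\ln\frac1{|\mathcal B|}\le\mathsf H(\mu-3\gamma)+|\Omega|\ln\frac3{\gamma^2|\Omega|^{1/2}} .$$

*Proof.* Take period $n\to\infty$ in each coordinate. The admissible $y'$ form a section of a cube, of dimension $m\sim|\Omega|n^d$ and volume at least $(2\gamma^2)^m$.

Replace $q$ and $u$ by the periodic extensions of their restrictions to one period. Since the filters are summable, the equation persists up to an error of $\ell^2$ norm $o(n^{d/2})$ per period. At frequency zero, it shows that the mean of $q$ is at least $\mu-3\gamma-o(1)$. So at most $\exp((\mathsf H(\mu-3\gamma)+o(1))n^d)$ sign patterns occur.

For a fixed pattern, the equation on $\Omega$ confines $y'$ to an ellipsoid of volume at most
$$\big((2\pi e+o(1))\,n^d/m\big)^{m/2}\prod_{\xi}|\mathcal B(\xi)| ,$$
where $\xi$ runs over the frequencies of period $n$ in $\Omega$. Compare volumes, take logarithms, and divide by $n^d$. ∎

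### 5.2 Proof of Theorem B

Let $P=\prod_\ell(1-z_\ell)$. In the coordinates $-\ln|\xi_\ell|$ one computes that, as $a\to0$,
$$|\{|P|\le a\}|\sim\int\ln_+\frac a{|P|}\sim\frac{a\ln^{d-1}(1/a)}{\pi^d(d-1)!} .$$
For $c_0>0$, put $a=\pi^d(d-1)!\,c_0/(r\ln^{d-1}r)$. Then $\int r\ln_+(a/|P|)\to c_0$. The same computation shows that the scale distribution of $r\ln_+(a/|P|)\,d\xi$ tends to $c_0$ times the uniform probability measure on the simplex $\{t\ge0:\sum t_\ell=1\}$. Its marginals are atomless because $d\ge2$.

*Upper bound.* Let $c_0<\mathsf H(\mu)$, and take
$$\phi_r=r\ln_+\frac a{\prod_\ell|1-\varrho z_\ell|}.$$
This differs from $r\ln_+(a/|P|)$ by $O(1/r)$ in $L^1$, since $\ln|\mathcal J_r|$ has mean zero and is at most $O(1/r)$. So Theorem 4.1 applies. We have
$$\mathcal J_re^{-\Psi}=P^r\cdot e^{-\Psi}\prod_\ell(1-\varrho z_\ell)^{-r}.$$
The second factor has modulus at most $e\,a^{-r}$. Its $C^d$ norm, and hence its $\ell^1$ norm, is at most $r^{O(1)}a^{-r}$. Therefore $C_d(r,\mu)\le r^{O(1)}a^{-r}$.

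*Lower bound.* Let $c_0>\mathsf H(\mu)$, and suppose $C_d(r,\mu)<a^{-r}$ for infinitely many $r$. Apply Lemma 5.1 with $\mathcal A=1$, $\mathcal B=a^{-r}P^r$ and $\Omega=\{a^2\le|P|\le a\}$. In the limit we get $c_0\le\mathsf H(\mu-3\gamma)$, which fails for small $\gamma$.

Letting $c_0\to\mathsf H(\mu)$ from both sides proves the theorem. ∎

### 5.3 Proof of Theorem C

We have $\operatorname{vol}\Gamma_B\sim2^dB\ln^{d-1}B/(d-1)!$. In particular $\ln B=o(\lambda)$.

*Upper bound.* Fix $c_0<\mathsf H(\mu)$ and $\epsilon\in(0,1)$. By mollifying an indicator function, choose an even $\hat\varphi$ that equals $1$ near $\Gamma_B$, is supported in $\Gamma_{(1+\epsilon)B}$, and has derivatives bounded independently of $B$. Then $\varphi$ is a reconstruction kernel.

Put $\Omega=B^{-1}\Gamma_{(1+\epsilon)B}$, $r=B^d$ and $\phi_r=c_0\mathbf 1_\Omega/|\Omega|$. After normalization, the limiting scale distribution is that of $((1-t_\ell)/d)_\ell$, with $t$ uniform on the simplex. So Theorem 4.1 applies to the samples $y_k=f(k/B)$.

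For $s\in[0,1]^d$, the reconstruction error at the points $(k+s)/B$ is the convolution of $u$ with the filter
$$\hat\varphi(B\xi)\,e^{-is\cdot\xi}\,\mathcal J_re^{-\Psi}.$$
Its $C^d$ norm is at most $r^{O(1)}e^{-c_0/|\Omega|}$, and $1/|\Omega|\sim\lambda/(1+\epsilon)$. Now let $c_0\to\mathsf H(\mu)$ and $\epsilon\to0$.

*Lower bound.* Let $\varphi$ be a reconstruction kernel whose worst-case error is less than some $E\le\gamma$. Take $\mathcal A_k=B^{-d}\varphi(k/B)$, $\mathcal B=E$ and $\Omega=B^{-1}\Gamma_B$. The reconstruction formula gives $\mathcal A=1$ on $\Omega$.

Since $\Omega\subseteq[-1,1]^d$, the trigonometric interpolant of each $y'$ in Lemma 5.1 is $O_d(\gamma^2)$. For small $\gamma$, the inputs of that lemma are therefore samples of admissible functions. As $|\Omega|=1/\lambda$, the lemma gives
$$\lambda^{-1}\ln(1/E)\le\mathsf H(\mu-3\gamma)+o(1).$$
Let $\gamma\to0$. ∎

## 6 Final remarks

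### 6.1 One-bit Bernstein polynomials and networks

Let $p_{n,k}$ denote the tensor product Bernstein polynomials, and let $f\in C^s([0,1]^d)$ with $\|f\|_\infty\le\mu<1$. For large $n$, [5, Section 2] provides coefficients bounded by $(1+\mu)/2$ whose Bernstein sum approximates $f$ within $O(\|f\|_{C^s}n^{-s/2})$.

Quantize these coefficients by Theorem A with $\mathbf r=(s,\dots,s)$, and sum by parts in every variable. In one variable, the $s$-th differences of $k\mapsto p_{n,k}(x)$ have $\ell^1$ norm $\lesssim_s\min(1,n^{-s/2}x^{-s}(1-x)^{-s})$ on $k\ge0$; see [6, Theorem 6]. We obtain signs $q_k$ with
$$\Big|f(x)-\sum_kq_kp_{n,k}(x)\Big|\lesssim_{s,d,\mu}\|f\|_{C^s}n^{-s/2}+\prod_{\ell=1}^d\min\big(1,n^{-s/2}x_\ell^{-s}(1-x_\ell)^{-s}\big).$$
The rate $n^{-s/2}$ now holds away from the $2^d$ vertices. These must be excluded, since the sum equals $\pm1$ there. By the implementation theorem of [5], the same approximant is a strict $\{\pm1\}$ quadratic network.

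### 6.2 Beyond hyperbolic crosses?

Our theorems are existence statements. The selection rule in Lemma 2.1 evaluates a large independence polynomial, and we make no claim of computational efficiency. The scheme behind Theorems B and C also looks ahead in the input.

The argument needs $d\geq2$ and a spectrum spread over many scales. For an interval, a cube or a ball, the limit measure in Theorem 4.1 is a single atom, and the feedback does not split into weak loops. Our method does not decide whether the exponent $\mathsf H(\mu)$ is attained for those spectra.

## Appendix A. Proof of Lemma 3.2

(a) On the unit circle $\operatorname{Re}(s(1+s))^{-1/2}\ge0$. Hence $1+\|h\|_2^2\le e^{2(c+\epsilon_0)/K}$, which gives the first bound.

On the circle we also have
$$|F-1|+|(1-z)F'|\lesssim\min(1,1/|s|).$$
For $|s|\le1$ this uses the rapid vanishing of $\Phi$. Integrating $F-1$ and the derivative of $(1-z)(F-1)$ gives
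$$|h_n|+n|h_n-h_{n-1}|\lesssim(\ln K)/K .\tag{A.1}$$

The function $F$ is analytic off the segment $[1,1+1/K]$. Move the contour in Cauchy's formula to
$$z=\exp\big((it+\min(1,t^2))/K\big),\qquad|t|\le\pi K .$$
For $|t|\le1$ we have $s=-it+O(t^2)$, so $|F|\lesssim\exp(-\epsilon_0|t|^{-1/2}/2)$. For $|t|\ge1$ we have $|F|\lesssim1$. The same bounds hold between the two contours, which justifies the deformation. Optimizing over $t$ gives $|h_n|\lesssim\exp(-c_1(n/K)^{1/5})$ for a constant $c_1>0$.

Use this estimate for $n>K\ln^{10}K$, and (A.1) for smaller $n$. The weighted bounds follow.

(b) Identity (3.1) is a rearrangement of the definition of $Z$. Let $\mathsf A_n=\sum_{1\le n'\le n}(a_{n'}-1)=O(N)$, and let $\mathsf A^-_n=\mathsf A_{n-1}$. Since $(a-1)Z=\Delta(\mathsf AZ)-\mathsf A^-\Delta Z$, we have
$$Z-h=\Delta h*(\mathsf AZ)-h*(\mathsf A^-\Delta Z).\tag{A.2}$$
All convolutions are causal, so we may take norms over an arbitrary finite initial segment. Put $Y=\|\varpi Z\|_1$. The defining equation and part (a) give
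$$\|\varpi Z\|_\infty+\|\varpi\Delta Z\|_1\lessapprox(1+Y)/K .$$
Then (A.2) gives $Y\lessapprox1+(N/K)(1+Y)$, and so $Y\lessapprox1$. Using (A.2) once more,
$$\|\varpi(Z-h)\|_\infty\lesssim N\big(\|\varpi\Delta h\|_1\|\varpi Z\|_\infty+\|\varpi h\|_\infty\|\varpi\Delta Z\|_1\big)\lessapprox N/K^2 .\qquad∎$$

## References

[1] I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. *Ann. of Math.* 158, 2003.

[2] P. Deift, C. S. Güntürk and F. Krahmer. An optimal family of exponentially accurate one-bit sigma-delta quantization schemes. *Comm. Pure Appl. Math.* 64, 2011.

[3] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.

[4] C. S. Güntürk. One-bit sigma-delta quantization with exponential accuracy. *Comm. Pure Appl. Math.* 56, 2003.

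[5] C. S. Güntürk and W. Li. Approximation of functions with one-bit neural networks. arXiv:2112.09181.

[6] C. S. Güntürk and W. Li. Approximation with one-bit polynomials in Bernstein form. *Constr. Approx.* 57, 2023.

[7] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51, 2005.

[8] N. J. A. Harvey, P. Srivastava and J. Vondrák. Computing the independence polynomial: from the tree threshold down to the roots. arXiv:1608.02282.

[9] H. Helson and D. Lowdenslager. Prediction theory and Fourier series in several variables. *Acta Math.* 99, 1958.

[10] F. Krahmer and A. Lupoli. Towards digital halftoning on closed manifolds: an error diffusion scheme for the 2D torus based on sigma-delta quantization along the rank-one lattice. arXiv:2609.17276.

[11] F. Krahmer and A. Veselovska. Enhanced digital halftoning via weighted sigma-delta modulation. *SIAM J. Imaging Sci.* 16, 2023.

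[12] F. Krahmer and R. Ward. Lower bounds for the error decay incurred by coarse quantization schemes. *Appl. Comput. Harmon. Anal.* 32, 2012.

[13] H. Lyu and R. Wang. Sigma Delta quantization for images. arXiv:2005.08487.

[14] A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. *Proc. FOCS*, 2019.

[15] J. B. Shearer. On a problem of Spencer. *Combinatorica* 5, 1985.

[16] J. D. Vaaler. A geometric inequality with applications to linear forms. *Pacific J. Math.* 83, 1979.
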